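\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Weight Thresholds for Low Rank Approximation with Heavily Weighted Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta and Li studied low rank approximation in which the entries of $k$ columns have weights at least $\lambda$ and all other entries have weight one. We determine how large $\lambda$ must be, in the worst case, for the solution to be unique and for the problem to be tractable. For normalized data with a fixed singular value gap, both thresholds are explicit multiples of $k^{1/4}$, with sharp constants. Suppose, for example, that the target rank is $k$, the weighted block has smallest singular value at least one, and the other block has norm at most one. Then the algorithm of Dutta and Li, with their initialization, converges linearly to the unique global minimizer for $\lambda\ge\frac12k^{1/4}+O(1)$, while the problem restricted to $\lambda\ge(\frac12-\eta)k^{1/4}$ is NP-hard for every $\eta>0$. For larger target ranks the two thresholds differ.
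\end{abstract}

\section{Introduction}
Let $A=(A_1\;\;A_2)\in\R^{m\times n}$, where $A_1$ has $k\ge1$ linearly independent columns. Let $k\le r<m$ and $s=r-k$. Golub, Hoffman, and Stewart considered the best approximation of rank at most $r$ that leaves the first block unchanged:
\begin{equation}\label{ghs}
\min_{X_2:\;{\rm r}(A_1\;X_2)\le r}\|A_2-X_2\|_F^2.
\end{equation}
Here ${\rm r}(\cdot)$ is the rank. We write $\|\cdot\|$ for the spectral norm, $\sigma_i(\cdot)$ for the $i$th largest singular value (zero beyond the rank), $P_Y$ for the orthogonal projection onto the range of $Y$, and $P_Y^\perp=I-P_Y$. By $H_s(B)$ we mean any best approximation of $B$ of rank at most $s$, obtained by truncating an SVD.

\begin{theorem}\label{thm:ghs}{\rm\cite{ghs}}
The solutions of {\rm(\ref{ghs})} are $\tilde A_2=P_{A_1}A_2+H_s(P_{A_1}^\perp A_2)$.
\end{theorem}

Put $\sigma_i=\sigma_i(P_{A_1}^\perp A_2)$. If $s=0$ or $\sigma_s>\sigma_{s+1}$, then $A_G=(A_1\;\;\tilde A_2)$ is unique. Dutta and Li~\cite{dl} replaced the constraint $X_1=A_1$ by positive entrywise weights:
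\begin{equation}\label{wlr}
\min_{{\rm r}(X_1\;X_2)\le r}\left\{\|(A_1-X_1)\odot W_1\|_F^2+\|A_2-X_2\|_F^2\right\},\qquad \lambda:=\min_{i,j}(W_1)_{ij}.
\end{equation}
For fixed $A$ with a gap, they proved that the solutions equal $A_G+O(1/\lambda)$ as $\lambda\to\infty$. They also gave an alternating algorithm, later applied to background modeling~\cite{dlr}. They showed that it converges to a stationary point, provided that its objective values satisfy $\sum_p\sqrt{m_p-m_{p+1}}<\infty$ and its factors do not degenerate.

These results suggest that, for large $\lambda$, problem (\ref{wlr}) inherits both the uniqueness and the tractability of (\ref{ghs}). We ask how far down in $\lambda$ this remains true. The answer depends on the number of weighted columns, even if these columns are nearly orthonormal and the gap is fixed. Uniqueness is lost at one explicit multiple of $k^{1/4}$, and NP-hardness begins at another. For $r=k$ the two multiples coincide. In that case the algorithm of~\cite{dl} finds the global minimizer down to the threshold, up to an additive constant, without any assumption on its iterates.

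The reason for the exponent $1/4$ is the following. To first order, the block $X_1$ moves away from $A_1$ by $G\odot V$, where $V_{ij}=(W_1)_{ij}^{-2}$ and $G$ is a matrix of bounded norm. If the weights follow the signs of $G$, this displacement can have a rank one component of size $\sqrt k/\lambda^2$. Such a component can close the gap or make $X_1$ singular. The remaining work is to locate this event exactly and to decide what it does to the complexity of the problem.

For constant $W_1$, one SVD solves (\ref{wlr}), and the asymptotics go back to Stewart~\cite{stewart}. For general weights, Gillis and Glineur~\cite{gg} proved NP-hardness. Razenshteyn, Song, and Woodruff~\cite{rsw} gave further lower bounds, and algorithms whose cost is exponential in the target rank. These lower bounds do not concern a well conditioned block that is heavily weighted in every entry. On the positive side, Li, Liang, and Risteski~\cite{llr} proved recovery guarantees for alternating minimization under incoherence and spectral conditions on the weights. Cifuentes~\cite{cif} found a relaxation for the nearest rank deficient matrix that is exact for sufficiently small noise. We know of no earlier sharp threshold for (\ref{wlr}).

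\begin{remark}
{\rm Our constructions use two classical ideas. One is that Hadamard matrices maximize the growth of the spectral norm under entrywise absolute values. The other is to obtain hard polynomial problems on the sphere from the Motzkin--Straus theorem, as in Nesterov~\cite{nes}.}
\end{remark}

Section 2 states the thresholds, and Section 3 proves them. Section 4 treats the alternating algorithm. We leave open whether, between the two thresholds, the dependence of the running time on the accuracy can be made logarithmic.

\section{Behavior of solutions for $\lambda$ of order $k^{1/4}$}
We normalize the data by
\begin{equation}\label{norm}
\sigma_k(A_1)\ge1\ge\|A_2\|.
\end{equation}
For other data with $A_2\ne0$, rescaling the two blocks amounts to replacing $\lambda$ by $\lambda\sigma_k(A_1)/\|A_2\|$ and $\sigma_i$ by $\sigma_i/\|A_2\|$. Fix one of the following classes of data satisfying (\ref{norm}), and call it $\mathcal C$. The integers $m,n,k,r$ vary within the class.
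\begin{itemize}
\item $\mathcal C(\alpha)$, for $0<\alpha\le\pi/2$: $r=k$ and $\sigma_1\le\sin\alpha$. Put $\delta=\pi/2$.
\item $\mathcal C(\alpha,\beta)$, for $0<\alpha<\beta<\pi/2$: $r>k$, $\sigma_{s+1}\le\sin\alpha$, and $\sigma_s\ge\sin\beta$. Put $\delta=\beta-\alpha$.
\end{itemize}
All normalized data with $s=0$ or $\sigma_s>\sigma_{s+1}$ belong to some such class. Let $\varphi=\frac12\sin(2\min\{\alpha,\pi/4\})$, and define
\begin{equation}\label{thr}
\lambda_u=\left(\frac{\varphi}{2\sqrt{1-\cos\delta}}\right)^{1/2}k^{1/4},\qquad
\lambda_c=\left(\frac{\varphi}{2\sin\delta}\right)^{1/2}k^{1/4}.
\end{equation}
Constants may depend on $\mathcal C$, and on $\eta$ where it occurs. They never depend on the dimensions or on the weights. We first show that $\lambda_u$ is the threshold for uniqueness.

\begin{theorem}\label{thm:unique}
There is a constant $L$ such that, for data in $\mathcal C$ and any weights with $\lambda\ge\lambda_u+L$, problem {\rm(\ref{wlr})} has a unique solution $\tilde X=(\tilde X_1\;\;\tilde X_2)$. Moreover, $\|\tilde X-A_G\|_F=O(\sqrt k/\lambda^2)$.
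\end{theorem}

\begin{theorem}\label{thm:non}
Let $0<\eta<1$. For infinitely many $k$ there are data in $\mathcal C$ and weights with $\lambda\ge(1-\eta)\lambda_u$ for which {\rm(\ref{wlr})} has more than one solution.
\end{theorem}

Next, $\lambda_c$ is the threshold for computation. Inputs are rational, and time is measured in the Turing model.

\begin{theorem}\label{thm:easy}
Let $0<\eta<1$. There are a constant $L_\eta$ and an algorithm with the following property. Given data in $\mathcal C$, weights with $\lambda\ge(1+\eta)\lambda_c+L_\eta$, and $0<\varepsilon<1$, it returns a feasible matrix whose objective value in {\rm(\ref{wlr})} is within $\varepsilon$ of the minimum, in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $0<\eta<1$. For data in $\mathcal C$ and weights with $\lambda\ge(1-\eta)\lambda_c$, it is NP-hard to compute the minimum of {\rm(\ref{wlr})} to within $1/k$. This holds even if $r\le k+1$ and $W_1$ has only two distinct entries.
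\end{theorem}

\begin{remark}
{\rm (i) The class $\mathcal C(\pi/2)$ consists of all normalized data with $r=k$. For it, $\lambda_u=\lambda_c=\frac12k^{1/4}$. (ii) For $r>k$ we have $\lambda_u/\lambda_c=(1+\cos\delta)^{1/4}>1$. Thus the problem stays tractable for a range of weights in which uniqueness has already been lost.}
\end{remark}

\section{Proofs of results in Section 2}
We begin by quoting two results. Let $\Theta(\mathcal X,\mathcal Y)$ be the ordered vector of principal angles between two subspaces. For nonnegative vectors, $x\prec_w y$ means that, for every $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $y$.

\begin{lemma}\label{lem:qzl}{\rm(\cite{qzl}; see \cite[Theorem 3.1]{ka})}
For subspaces $\mathcal X,\mathcal Y,\mathcal Z$ of equal dimension,
$|\Theta(\mathcal X,\mathcal Z)-\Theta(\mathcal Y,\mathcal Z)|\prec_w\Theta(\mathcal X,\mathcal Y)$.
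\end{lemma}

\begin{lemma}\label{lem:ms}{\rm\cite{ms}}
For a graph with clique number $\omega$,
$\max_{\|y\|=1}\sum_{i\sim j}y_i^2y_j^2=1-1/\omega$,
where the sum is over ordered pairs of adjacent vertices.
\end{lemma}

All projections below are orthogonal. Put $M=A_2A_2^T$, so that $0\preceq M\preceq I$. Let $\|E\|_W=\|E\odot W_1\|_F$, with inner product $\langle\cdot,\cdot\rangle_W$, and let $V_{ij}=(W_1)_{ij}^{-2}$. Then $\|E\|_W\ge\lambda\|E\|_F$ and $\langle G,E\rangle=\langle G\odot V,E\rangle_W$. For $Y\in\R^{m\times k}$ define
\begin{align*}
h(Y)&=\min\{\tr(M(I-Q)):\ Q\text{ a projection of rank }r,\ QY=Y\},\\
f(Y)&=\|Y-A_1\|_W^2+h(Y).
\end{align*}
Call a minimizing $Q$ \emph{optimal for} $Y$. Problem (\ref{wlr}) has solutions, since its feasible set is closed and its objective is coercive. They are the matrices $(Y\;\;QA_2)$ such that $Y$ minimizes $f$ and $Q$ is optimal for $Y$.

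For $X\in\R^{m\times k}$ of any rank, the optimal projections are $P_X+U$, where $U$ projects onto the span of $r-{\rm r}(X)$ leading eigenvectors of the compression of $M$ to $\ran(X)^\perp$. Our main tool bounds the first order remainder of $h$ globally. We write $X^+$ for the pseudoinverse.

\begin{lemma}\label{lem:taylor}
Let $\Pi=P_X+U$ be optimal for $X$, let $Q$ be optimal for $Y$, and put
\begin{gather*}
N=I-\Pi,\qquad G=NM(X^+)^T,\qquad K=(Y-X)X^+,\\
\kappa=\|K\|_F,\qquad d=\|QN\|_F,\qquad R=h(Y)-h(X)+2\langle G,Y-X\rangle.
\end{gather*}
{\rm(i)} If ${\rm r}(Y)\le{\rm r}(X)$, then $R\le\kappa^2$.\\
{\rm(ii)} If $0\le\mu\le1$ and $UMU\succeq\mu U$, then
$R\ge\tr(QN(\mu I-M)N)-2\kappa d-\kappa^2$.
\end{lemma}

\begin{proof}
Write $P=P_X$. Then $KP=K$, $YX^+=P+K$, and $\langle G,Y-X\rangle=\tr(MNK)$.

(i) The choice $X_2=YX^+A_2+UA_2$ gives ${\rm r}(Y\;\;X_2)\le{\rm r}(Y)+{\rm r}(U)\le r$. Hence
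\begin{equation}\label{major}
h(Y)\le\|(N-K)A_2\|_F^2=h(X)-2\langle G,Y-X\rangle+\|KA_2\|_F^2.
\end{equation}

(ii) Let $Q^\perp=I-Q$. Since $Q^\perp Y=0$, we have $Q^\perp P=-Q^\perp K$. Thus
\[
\|Q^\perp P\|_F\le\kappa,\qquad NQP=NK-NQK.
\]
As $Q$ and $\Pi$ have equal rank, $\|Q^\perp U\|_F\le\|Q^\perp\Pi\|_F=d$. Put $M'=M-\mu I$. We have $UMN=0$, so $\Pi M'N=PMN$. Expanding in blocks with respect to $\Pi$ and $N$ gives
\begin{align*}
h(X)-h(Y)&=\tr(M'(Q-\Pi))\\
&=-\tr(\Pi M'\Pi Q^\perp)+\tr(NM'NQ)+2\tr(PMNQP).
\end{align*}
Substituting the formula for $NQP$, we obtain
\[
R=\tr(\Pi M'\Pi Q^\perp)-\tr(NM'NQ)+2\tr(PMNQK).
\]
Since $\|M-\frac12I\|\le\frac12$, both $PMN$ and $PMU$ have norm at most $\frac12$. The last term is therefore at least $-\kappa d$. In the first term write $\Pi=P+U$ and use $\|M'\|\le1$ and $UM'U\succeq0$. That term is then at least $-\kappa^2-\kappa d$.
\end{proof}

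For $X$ of rank $k$ put $\psi_i(X)=\arcsin\sigma_i(P_X^\perp A_2)$. Let
\[
\gamma(X)=\sin^2\psi_s(X)-\sin^2\psi_{s+1}(X)\quad\text{if }s\ge1,\qquad \gamma(X)=1\quad\text{if }s=0.
\]
Call $X$ \emph{regular} if it has rank $k$ and $\gamma(X)>0$. Then $\Pi$ and $G=G(X)$ are unique, and for every $Y$,
\begin{equation}\label{reg}
-\frac{3\kappa^2}{\gamma(X)}\le R\le\kappa^2,\qquad \|Q-\Pi\|_F=\sqrt2\,d\le\frac{5\kappa}{\gamma(X)}.
\end{equation}
Indeed, for $s=0$ take $\mu=1$ and note that $d=\|Q^\perp P\|_F\le\kappa$. For $s\ge1$ take $\mu=\sin^2\psi_s(X)$. Then $\gamma(X)d^2-2\kappa d-\kappa^2\le R\le\kappa^2$, which gives both claims. The matrix $A_1$ is regular, and $\gamma(A_1)$ is at least a constant $\gamma_0\in(0,1]$.

Next we locate the minimizers. Write $\|E\|_{(j)}=(\sum_{i\le j}\sigma_i(E)^2)^{1/2}$, which is a norm, and set
\begin{gather*}
t=\frac{\varphi\sqrt k}{2\lambda^2},\qquad G_0=G(A_1),\qquad \bar X=A_1+G_0\odot V,\\
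q=h(A_1)-\|\bar X-A_1\|_W^2,\qquad \mathcal E=\{Y:\|Y-\bar X\|_W\le\rho\},
\end{gather*}
where $\rho=\lceil\sqrt{56/\gamma_0}\,\rceil$. The values $\lambda_u$ and $\lambda_c$ correspond to $t=\sqrt{1-\cos\delta}$ and $t=\sin\delta$.

\begin{lemma}\label{lem:loc}
We have $\|G_0\|\le\varphi$. If $t\le1$ and $\lambda^2\ge12/\gamma_0$, then $f(\bar X)\le q+4$, and every $Y$ with $f(Y)\le q+4$ lies in $\mathcal E$. Furthermore,
\begin{equation}\label{drift}
\|Y-A_1\|_{(j)}\le t+\frac{\rho}{\lambda}+\frac{\sqrt j}{4\lambda^2}\qquad(Y\in\mathcal E,\ j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Take $P$ and $N$ at $X=A_1$. The eigenvalues of $NMN$ lie in $[0,\sin^2\alpha]$, so
\[
NMPMN\preceq NM^2N-(NMN)^2\preceq NMN-(NMN)^2\preceq\varphi^2I.
\]
Since $G_0=NMP(A_1^+)^T$, this gives $\|G_0\|\le\varphi\le\frac12$ and $\|G_0\|_F\le\varphi\sqrt k$. Write $V=(\mathbbm 1+\Sigma)/(2\lambda^2)$, where $\mathbbm 1$ is the matrix of ones and $|\Sigma_{ij}|\le1$. Then
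\[
\bar X-A_1=\frac{G_0}{2\lambda^2}+\frac{G_0\odot\Sigma}{2\lambda^2}.
\]
Each term has Frobenius norm at most $t$, and the first has spectral norm at most $1/(4\lambda^2)$. This proves (\ref{drift}) and $\|\bar X-A_1\|_F\le2$.

Let $z=\|Y-\bar X\|_W$. Completing the square gives $f(Y)=q+z^2+R$, with $R$ taken at $X=A_1$. By (\ref{reg}), $f(\bar X)\le q+4$ and
\begin{equation}\label{lowf}
f(Y)\ge q+z^2-\frac3{\gamma_0}\left(2+\frac z\lambda\right)^2\ge q+\frac{z^2}2-\frac{24}{\gamma_0}.
\end{equation}
Thus $f(Y)\le q+4$ implies $z\le\rho$.
\end{proof}

The following lemma converts (\ref{drift}) into information about the gap. Its proof uses the dilation device of Knyazev and Argentati~\cite{ka}.

\begin{lemma}\label{lem:angle}
Let $Y$ have rank $k$, and let $\theta_1\ge\theta_2\ge\cdots$ be the principal angles between the ranges of $Y$ and $A_1$, extended by zeros. Then $\sin\theta_i\le\sigma_i(Y-A_1)$. For every set $\mathcal I$ of $j$ indices,
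\[
\sum_{i\in\mathcal I}|\psi_i(Y)-\psi_i(A_1)|\le\theta_1+\cdots+\theta_j.
\]
\end{lemma}

\begin{proof}
The first claim follows from $P_Y^\perp P_{A_1}=-P_Y^\perp(Y-A_1)A_1^+$. For the second, let $\mathcal Z\subset\R^{2m+k}$ be the range of the rank $m$ projection
\[
\begin{pmatrix}M&(M-M^2)^{1/2}\\(M-M^2)^{1/2}&I-M\end{pmatrix}\oplus0_k.
\]
Let $\mathcal Y=\ran(Y)^\perp\oplus\{0\}\oplus\R^k$, and define $\mathcal X$ in the same way from $A_1$. Both have dimension $m$. The angles between $\mathcal Y$ and $\mathcal Z$ are $\pi/2-\psi_i(Y)$, and similarly for $\mathcal X$. The nonzero angles between $\mathcal X$ and $\mathcal Y$ are the nonzero $\theta_i$. Apply Lemma~\ref{lem:qzl}.
\end{proof}

\medskip\noindent{\it Proof of Theorem~\ref{thm:unique}.}
Let $\tau=\sqrt{1-\cos\delta}$ and $\zeta=\tau L/(2\lambda)\le\tau/2$. We have $t=\tau(\lambda_u/\lambda)^2\le\tau(1-L/\lambda)$. For large $L$, Lemma~\ref{lem:loc} therefore gives
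\[
\|X-A_1\|_{(2)}\le\tau-\zeta\qquad\text{for all }X\in\mathcal E\cup\{A_1\}.
\]
Fix such an $X$. If $s=0$, then $\tau=1$ and $\sigma_k(X)\ge\zeta$. If $s\ge1$, then $\sigma_k(X)\ge1-\tau>0$, and Lemma~\ref{lem:angle} yields
\[
\cos(\theta_1+\theta_2)\cos(\theta_1-\theta_2)=1-\sin^2\theta_1-\sin^2\theta_2\ge\cos\delta+\tau\zeta.
\]
Hence $\theta_1+\theta_2\le\delta-\tau\zeta$, and the same lemma gives $\psi_s(X)-\psi_{s+1}(X)\ge\tau\zeta$. We now use
\begin{equation}\label{sines}
\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)\ge\sin^2(a-b),\qquad 0\le b\le a\le\tfrac\pi2,
\end{equation}
to get $\gamma(X)\ge\sin^2(\tau\zeta)$.

In both cases $X$ is regular, and $\gamma(X)\sigma_k(X)^2\ge cL^2/\lambda^2$ with $c>0$ independent of $L$. Choose $L$ so that $cL^2\ge9$. For $Y=X+E$ we then have $\kappa^2/\gamma(X)\le\|E\|_W^2/9$. With $g(X)=X-A_1-G(X)\odot V$, inequality (\ref{reg}) gives
\begin{equation}\label{sandwich}
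\tfrac23\|E\|_W^2\le f(X+E)-f(X)-2\langle g(X),E\rangle_W\le\tfrac{10}9\|E\|_W^2
\end{equation}
for all $X\in\mathcal E\cup\{A_1\}$ and all $E\in\R^{m\times k}$.

A minimizer $\tilde X_1$ of $f$ lies in $\mathcal E$. The upper bound in (\ref{sandwich}) forces $g(\tilde X_1)=0$, and the lower bound then shows that there is no other minimizer. Since $\tilde X_1$ is regular, $\tilde X_2$ is unique too.

Finally, take $X=A_1$ and $E=\tilde X_1-A_1$ in (\ref{sandwich}). This gives $\frac23\lambda^2\|E\|_F^2\le2\langle G_0,E\rangle$, so $\|E\|_F\le3\varphi\sqrt k/\lambda^2$. By (\ref{reg}), $\|\tilde X_2-\tilde A_2\|_F\le5\|E\|_F/\gamma_0$.~$\Box$

\medskip\noindent{\it Proof of Theorem~\ref{thm:easy}.}
The gap may now close. We show that only boundedly many eigenvalues can take part in this, and we search over their eigenspace. The constant $L_\eta$ is taken as large as the steps below require.

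Define $\delta'\in(0,\delta)$ by $\sin\delta'=\sin\delta/(1+\eta)$, so that $t\le\sin\delta'/(1+\eta)$. Put $\zeta=(\delta-\delta')/2$, and fix an integer $j$ with $\pi/(2\sqrt j)\le\zeta$. Compute a rational $X^\circ$ with $\|X^\circ-\bar X\|_W\le1$. The ellipsoid $\mathcal B=\{Y:\|Y-X^\circ\|_W\le\rho+1\}$ contains all minimizers of $f$ and has Frobenius diameter $O(1/\lambda)$.

By (\ref{drift}), $\|X^\circ-A_1\|_{(j)}\le\sin\delta'$. Thus $\sigma_k(X^\circ)\ge1-\sin\delta'$, and the angles of Lemma~\ref{lem:angle} at $X^\circ$ satisfy $\theta_1\le\delta'$ and $\theta_1+\cdots+\theta_j\le\frac\pi2\sqrt j\le j\zeta$. For $s\ge1$, that lemma gives, at $X^\circ$,
\[
\psi_s\ge\beta-\delta',\qquad \psi_{s+1}\le\alpha+\delta',\qquad \psi_{s+j}\le\alpha+\zeta,
\]
and also $\psi_{s+1-j}\ge\beta-\zeta$ if $s\ge j$. Consequently $\psi_s-\psi_{s+j}\ge\zeta$, and $\psi_{s+1-j}-\psi_{s+1}\ge\zeta$ if $s\ge j$.

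Let $M_Y=P_Y^\perp MP_Y^\perp$. By (\ref{sines}) and the pigeonhole principle, there are indices $s-j<s_1\le s\le s_2<s+j$ at which consecutive eigenvalues of $M_{X^\circ}$ differ by at least $\sin^2\zeta/j$. The exception is $s<j$, when we take $s_1=0$ and need no gap there. Approximate eigenvalues suffice to find such indices with half this gap. If $s=0$, take $s_1=s_2=0$.

Call a smooth matrix function $F$ on $\mathcal B$ \emph{tame} if
\[
\|F\|=O(1),\qquad \|F'[E]\|_F=O(\|E\|_F),\qquad \|F''[E,E]\|_*=O(\|E\|_F^2),
\]
where $\|\cdot\|_*$ is the nuclear norm. The product rule and the inequality $\|BC\|_*\le\|B\|_F\|C\|_F$ show that sums, transposes, products, and uniformly bounded inverses of tame functions are tame. In particular, if $F$ is tame and its smallest singular value is bounded below, then $P_F=F(F^TF)^{-1}F^T$ is tame.

Apply this to $F(Y)=Y(X^{\circ T}X^\circ)^{-1/2}$, which is within $O(1/\lambda)$ of an isometry. We find that $P_Y$ and $M_Y$ are tame. Hence $M_Y$ varies by $O(1/\lambda)$ on $\mathcal B$, and the gaps at $s_1$ and $s_2$ persist. Let $U_1(Y)$ and $U_2(Y)$ be its spectral projections for the indices $1,\dots,s_1$ and $s_1+1,\dots,s_2$. They are integrals of uniformly tame resolvents over fixed contours of bounded length, so they are tame.

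Let $\mathcal S$ be the set of $m\times(s-s_1)$ matrices with orthonormal columns in the range of $U_2(X^\circ)$; if $s_1=s$, it consists of the empty matrix. For $Z$ within $1/4$ of $\mathcal S$, the singular values of $U_2(Y)Z$ lie in $[\frac12,2]$. Define
\[
f_Z(Y)=\|Y-A_1\|_W^2+\tr\bigl((I-U_1(Y)-P_{U_2(Y)Z})M_Y\bigr).
\]
By tameness, $f_Z''[E,E]\ge(2\lambda^2-O(1))\|E\|_F^2$. Thus $f_Z$ is convex on $\mathcal B$. Ky Fan's maximum principle gives $f_Z\ge f$.

Let $Y^*$ minimize $f$. Since $\|U_2(Y^*)-U_2(X^\circ)\|<1$, the projection $U_2(Y^*)$ maps the range of $U_2(X^\circ)$ bijectively onto its own range. Hence $f_{Z^*}(Y^*)=f(Y^*)$ for some $Z^*\in\mathcal S$. Also $|f_Z(Y^*)-f_{Z^*}(Y^*)|=O(\|Z-Z^*\|_F)$, because $Z$ has at most $j$ columns. The set $\mathcal S$ is bounded and lies in a space of dimension at most $2j^2$. We can therefore list $O(\varepsilon^{-2j^2})$ rational matrices $Z$ near $\mathcal S$, one of which satisfies $\min_{\mathcal B}f_Z\le\min f+\varepsilon/4$.

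Each $f_Z$ can be evaluated to any prescribed number of bits in polynomial time. The ellipsoid method~\cite[Section 4.3]{gls} then minimizes it over $\mathcal B$ to within $\varepsilon/4$ in polynomial time. Comparing the values to within $\varepsilon/4$, we obtain a rational $Y$ with $f(Y)\le\min f+3\varepsilon/4$. Return $(Y\;\;P_YA_2+BD)$, where $B$ and $D$ are sufficiently accurate rational factors, of inner dimension $s$, of $H_s(P_Y^\perp A_2)$.~$\Box$

\medskip
Both lower bounds use one block, for which the term $t$ in (\ref{drift}) is asymptotically attained. Let $\ell$ be a power of $4$. Divide the Sylvester Hadamard matrix of order $4\ell$ by $2\sqrt\ell$ to obtain a rational orthogonal matrix. Let $u$ be its positive column, $e$ another column, and $S,T$ two disjoint groups of $\ell$ further columns. Put
\[
v=\ell^{-1/2}(1,\dots,1)^T\in\R^\ell,\qquad J=I-vv^T,\qquad a(\vartheta)=\cos\vartheta\,e+\sin\vartheta\,u.
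\]
Fix $0<\alpha_0<\pi/2$ and $0<\theta\le\pi/2$, and let $\varphi_0=\sin\alpha_0\cos\alpha_0$. For $x,w$ in the span of $e$ and $u$, define
\[
\Phi(x)=TJ+xv^T,\qquad \Psi(w)=(\cos\alpha_0\,T+\sin\alpha_0\,S)J+wv^T.
\]
Then $\Phi(x)$ has orthonormal columns if $\|x\|=1$, and $\|\Psi(w)\|\le1$ if $\|w\|\le1$. Set
\begin{equation}\label{lam}
\lambda=\left\lfloor\bigl(\varphi_0\sqrt\ell/(2\sin\theta)\bigr)^{1/2}\right\rfloor,\qquad
W^\circ_{ij}=\begin{cases}\lambda,&S_{ij}<0,\\ \lambda^2,&S_{ij}>0,\end{cases}
\end{equation}
and $V^\circ_{ij}=(W^\circ_{ij})^{-2}$. From now on $o(1)$ refers to $\ell\to\infty$ and, for matrices, to the spectral norm.

\begin{lemma}\label{lem:block}
Let $x$ and $w$ have fixed coordinates in the basis $e,u$.\\
{\rm(i)} The singular values of $P_{\Phi(x)}^\perp\Psi(w)$ are $\|P_x^\perp w\|$, once, and $\sin\alpha_0$, repeated $\ell-1$ times.\\
{\rm(ii)} Let $G$ be $P_{\Phi(x)}^\perp\Psi(w)\Psi(w)^T(\Phi(x)^+)^T$, or this matrix with the direction $P_x^\perp w$ projected out of its columns. Then $G\odot V^\circ=-\sin\theta\,uv^T+o(1)$.
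\end{lemma}

\begin{proof}
We have $P_{\Phi(x)}^\perp\Psi(w)=\sin\alpha_0\,SJ+(P_x^\perp w)v^T$, which gives (i). The first matrix in (ii) equals
\[
\varphi_0SJ+\frac{w^Tx}{\|x\|^2}(P_x^\perp w)v^T,
\]
where the last term is absent if $x=0$. The extra projection removes that term. In either case $\|G-\varphi_0S\|_F=O(1)$, and so $G\odot V^\circ=\varphi_0S\odot V^\circ+o(1)$. The entrywise absolute value of $S$ is $\sqrt\ell\,uv^T$. Hence
\[
S\odot V^\circ=\tfrac12(\lambda^{-2}+\lambda^{-4})S-\tfrac12(\lambda^{-2}-\lambda^{-4})\sqrt\ell\,uv^T,
\]
and (ii) follows from (\ref{lam}).
\end{proof}

\medskip\noindent{\it Proof of Theorem~\ref{thm:hard}.}
We choose a matrix $X$ with a whole sphere of optimal projections, and then choose $A_1$ so that the minimizers of $f$ lie near $X$. The graph determines which point of the sphere is best.

Angles with rational sine and cosine are dense and closed under differences. Choose such angles $0<\alpha_0<\alpha_1<\alpha_2<\alpha$, with $\alpha_0$ close to $\min\{\alpha,\pi/4\}$ and $\alpha_1$ close to $\alpha$. Given a graph with $\nu$ vertices and clique number $\omega$, let $\ell\ge\nu^8$ be a power of $4$ and put $k=\ell+\nu$.
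\begin{itemize}
\item For $\mathcal C(\alpha)$, take $\theta=\pi/2$, $w=0$, and $r=k$.
\item For $\mathcal C(\alpha,\beta)$, choose another such angle $\beta_1\in(\beta,\pi/2)$ close to $\beta$. Take $\theta=\beta_1-\alpha_1$, $w=a(-\alpha_1)$, and $r=k+1$.
\end{itemize}
Define the block diagonal matrices
\[
X=\Phi(\cos\theta\,e)\oplus\begin{pmatrix}I_\nu\\0_\nu\end{pmatrix},\qquad
A_2=\Psi(w)\oplus\begin{pmatrix}\cos\alpha_2\,I_\nu\\ \sin\alpha_2\,I_\nu\end{pmatrix}.
\]
In both cases ${\rm r}(X)=r-1$ and $\|X^+\|=O(1)$. Call the lower right $\nu\times\nu$ part of an $m\times k$ matrix its \emph{corner}. Let $W_1$ equal $W^\circ$ on the first diagonal block, $\lambda$ at each corner position $(i,j)$ with $i\sim j$, and $\lambda^2$ everywhere else.

Let $P=P_X$, let $\Omega$ project onto the last $\nu$ coordinates, and put $N_0=I-P-\Omega$. Set
\[
G_1=N_0M(X^+)^T,\qquad A_1=X-G_1\odot V.
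\]
All these matrices are rational. The matrix $G_1$ is supported in the first block, so Lemma~\ref{lem:block}(ii) gives
\[
A_1=\Phi(a(\theta))\oplus\begin{pmatrix}I_\nu\\0_\nu\end{pmatrix}+o(1).
\]
Thus $\sigma_k(A_1)=1+o(1)$. Up to $o(1)$, the nonzero singular values of $P_{A_1}^\perp A_2$ are copies of $\sin\alpha_0$ and $\sin\alpha_2$, together with one copy of $\sin\beta_1$ when $r=k+1$.

Replace $(A_1,W_1)$ by $(\chi A_1,W_1/\chi)$, for a fixed rational $\chi>1$. This changes neither the minimum nor the number of solutions, and for large $\ell$ it puts the data in $\mathcal C$. The ratio of the new smallest weight to $\lambda_c$ tends to
\[
\chi^{-1}\left(\frac{\varphi_0\sin\delta}{\varphi\sin\theta}\right)^{1/2},
\]
which exceeds $1-\eta$ for a suitable choice of the constants. It remains to compute the minimum, and we do so before the rescaling.

Put $\mu=\sin^2\alpha_2$, $b=\mu-\sin^2\alpha_1>0$, and $\varphi_2=\sin\alpha_2\cos\alpha_2$. By the block structure and Lemma~\ref{lem:block}(i),
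\begin{equation}\label{core}
\Omega M\Omega=\mu\Omega,\qquad \Omega MN_0=0,\qquad N_0MN_0\preceq(\mu-b)N_0.
\end{equation}
So $P+yy^T$ is optimal for $X$ whenever $y$ is a unit vector in $\ran(\Omega)\cong\R^\nu$. The corresponding matrix $G$ in Lemma~\ref{lem:taylor} is $G_1+\Gamma_y$, where $\Gamma_y$ equals $\varphi_2(I_\nu-yy^T)$ on the corner and vanishes elsewhere. Let $R_y$ be the corresponding remainder at $Y=X+E$. The definition of $A_1$ cancels $G_1$, and we get
\begin{equation}\label{expand}
f(X+E)=f(X)+\|E\|_W^2-2\langle\Gamma_y,E\rangle+R_y.
\end{equation}
Note that $\kappa^2=O(\lambda^{-2})\|E\|_W^2$. If $E$ is supported on the corner, then ${\rm r}(Y)={\rm r}(X)$, and so $R_y\le\kappa^2$ for every $y$.

We claim that for every $E$ there is a $y$ with
\begin{equation}\label{claim}
R_y\ge-(3+1/b)\kappa^2.
\end{equation}
Let $Q$ be optimal for $Y$. The matrix $YX^+=P+K$ has rank at most $r-1$. We can thus write $Q=Q_1+zz^T$, where $Q_1$ is a projection of rank $r-1$ with $(I-Q_1)(P+K)=0$. As $Q_1$ and $P$ have equal rank,
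\[
\|Q_1(I-P)\|_F=\|(I-Q_1)P\|_F\le\kappa.
\]
Choose $y$ so that $\Omega z$ is a multiple of $y$. Then $Q(\Omega-yy^T)=Q_1(\Omega-yy^T)$ has Frobenius norm at most $\kappa$. Since $N=N_0+\Omega-yy^T$, we have $d\le d_0+\kappa$ with $d_0=\|QN_0\|_F$. By (\ref{core}), $N(\mu I-M)N\succeq bN_0$. Lemma~\ref{lem:taylor}(ii) now gives $R_y\ge bd_0^2-2\kappa d_0-3\kappa^2$, which implies (\ref{claim}).

For $c>0$, the minimum over $E$ of $c\|E\|_W^2-2\langle\Gamma_y,E\rangle$ is $-\|\Gamma_y\odot V\|_W^2/c$, and the minimizer is supported on the corner. The two bounds on $R_y$ therefore yield
\[
\min f=f(X)-(1+O(\lambda^{-2}))\max_{\|y\|=1}\|\Gamma_y\odot V\|_W^2.
\]
By the choice of the weights,
\[
\|\Gamma_y\odot V\|_W^2=\varphi_2^2\Bigl(\lambda^{-4}(\nu-1)+(\lambda^{-2}-\lambda^{-4})\sum_{i\sim j}y_i^2y_j^2\Bigr).
\]
Lemma~\ref{lem:ms} gives
\begin{equation}\label{value}
\min f=f(X)-\frac{\varphi_2^2}{\lambda^2}\left(1-\frac1\omega\right)+O\left(\frac{\nu}{\lambda^4}\right).
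\end{equation}

Take the least admissible $\ell$. Then $\lambda$ has order $\nu^2$ and $k$ has order $\nu^8$. The instance and the rational number $f(X)=\|X-A_1\|_W^2+\tr((I-P)M)-\mu$ can be computed in polynomial time. Distinct values of $\omega$ change the middle term of (\ref{value}) by at least a constant times $\nu^{-6}$. The error term and $1/k$ are both $O(\nu^{-7})$. For all large $\nu$, an estimate of $\min f$ to within $1/k$ thus determines the clique number.~$\Box$

\medskip\noindent{\it Proof of Theorem~\ref{thm:non}.}
For $\mathcal C(\alpha)$ we have $\lambda_u=\lambda_c$. Use the preceding instance for the graph consisting of one edge, and let $\ell\to\infty$. Changing the signs of the two rows and the two columns of $A$ that belong to the first vertex leaves $A$ unchanged. A unique solution would be unchanged as well. Its first block $X+E$ would then vanish at both off-diagonal positions of the corner. The diagonal positions have weight $\lambda^2$, so $\langle\Gamma_y,E\rangle=O(\lambda^{-2})\|E\|_W$. Now (\ref{expand}) and (\ref{claim}) give $\min f\ge f(X)-O(\lambda^{-4})$. This contradicts (\ref{value}) with $\omega=2$.

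For $\mathcal C(\alpha,\beta)$ we use two blocks, which move $\sigma_1$ and $\sigma_2$ toward each other. Take $\alpha_0=\min\{\alpha,\pi/4\}$, so that $\varphi_0=\varphi$. Choose $\theta\in(\delta/2,\delta)$ so close to $\delta/2$ that $\sqrt2\sin\theta<1$ and $\sin(\delta/2)>(1-\eta)^2\sin\theta$. Let $k=2\ell$, $r=k+1$, and
\[
A_1=\Phi(a(\theta))\oplus\Phi(a(\theta)),\qquad A_2=\Psi(a(\theta-\beta))\oplus\Psi(a(\theta+\alpha)).
\]
Then $\sigma_1=\sin\beta$ and $\sigma_2=\sin\alpha$, so the data belong to the class. Let $W_1$ equal $W^\circ$ on the two diagonal blocks and $\lambda^2$ elsewhere. By (\ref{lam}), $t\to\sqrt2\sin\theta<1$ and $(\lambda/\lambda_u)^2\to\sin(\delta/2)/\sin\theta$. Hence $\lambda\ge(1-\eta)\lambda_u$ for large $\ell$.

Consider the weights $\xi W_1$ for $\xi\ge1$. By Lemmas~\ref{lem:loc} and~\ref{lem:block}(ii), every minimizer $Y(\xi)$ of $f$ satisfies, uniformly in $\xi$,
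\begin{equation}\label{path}
Y(\xi)=\Phi(x_\xi)\oplus\Phi(x_\xi)+o(1),\qquad x_\xi=\cos\theta\,e+(1-\xi^{-2})\sin\theta\,u.
\end{equation}
Here $\|x_\xi\|\ge\cos\theta>0$, and $x_\xi$ has direction $a(\vartheta_\xi)$, where $\vartheta_\xi$ increases from $0$ toward $\theta$.

Fix a large $\ell$, and suppose that the solution is unique for every $\xi\ge1$. Solutions are bounded, and limits of solutions are solutions, so $Y(\xi)$ is continuous. Changing the signs of all rows and columns of the second block leaves $A$ unchanged, so $Y(\xi)$ is block diagonal. By (\ref{path}) and Lemma~\ref{lem:block}(i), the two blocks of $P_{Y(\xi)}^\perp A_2$ have norms
\[
\max\{\sin\alpha_0,\ \sin(\beta-\theta+\vartheta_\xi)\}+o(1)\qquad\text{and}\qquad \sin(\alpha+\theta-\vartheta_\xi)+o(1).
\]
At $\xi=1$ the second is larger, because $\theta>\delta/2$. For large $\xi$ the first is larger. For some $\xi$ they are therefore equal and positive. Then $H_1(P_{Y(\xi)}^\perp A_2)$ is not unique, and Theorem~\ref{thm:ghs} gives a second solution. This is a contradiction.~$\Box$

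\begin{remark}
{\rm For fixed $\xi$, formula (\ref{path}) gives $\|Y(\xi)-A_1\|=\xi^{-2}\sin\theta+o(1)$, which has order $\sqrt k/(\xi\lambda)^2$. So, for $\mathcal C(\alpha,\beta)$, the factor $\sqrt k$ in Theorem~\ref{thm:unique} cannot be reduced, even in the spectral norm.}
\end{remark}

\section{Numerical algorithm}
Above $\lambda_u$, the search used for Theorem~\ref{thm:easy} is unnecessary, because plain alternation finds the global minimizer. This section assumes exact arithmetic.

\subsection{Optimization procedure}
Start from $Y_0=A_1$. For $p=0,1,\dots$ compute
\begin{equation}\label{alg}
C_p=Y_p^+A_2,\qquad Z_p=H_s(P_{Y_p}^\perp A_2),\qquad Y_{p+1}=\arg\min_YF_p(Y),
\end{equation}
where
\[
F_p(Y)=\|(A_1-Y)\odot W_1\|_F^2+\|A_2-YC_p-Z_p\|_F^2.
\]
The current approximation is $X^{(p)}=(Y_p\;\;Y_pC_p+Z_p)$, and its objective value is $m_p=f(Y_p)$. Each step needs one QR factorization, one truncated SVD if $s\ge1$, and $m$ positive definite systems of order $k$.

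For $r=k$, this is Algorithm 1 of~\cite{dl} with the initialization $C=0$ recommended there, up to a shift of the index. For $r>k$, the separate updates of the factors in that algorithm are replaced by one application of Theorem~\ref{thm:ghs}. A step of this kind was used by Dutta and Li in~\cite{dlfast}.

\subsection{Convergence analysis}
Let $m^*$ be the minimum of (\ref{wlr}).

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:unique}, every $Y_p$ is regular, so the iteration {\rm(\ref{alg})} is uniquely defined. We have $m_1-m^*=O(1)$ and, for all $p\ge0$,
\[
m_{p+1}-m^*\le\tfrac25(m_p-m^*),\qquad \|Y_p-\tilde X_1\|_W^2\le\tfrac32(m_p-m^*).
\]
In particular, $X^{(p)}\to\tilde X$ and $\sum_p\sqrt{m_p-m_{p+1}}<\infty$.
\end{theorem}

\begin{proof}
Suppose that $Y_p\in\mathcal E\cup\{A_1\}$. Then $Y_p$ is regular, by the proof of Theorem~\ref{thm:unique}. Write $g=g(Y_p)$. At $X=Y_p$, the residual $A_2-YC_p-Z_p$ is the matrix $(N-K)A_2$ in (\ref{major}). Since $\kappa^2\le\|E\|_W^2/9$,
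\[
f(Y_p+E)\le F_p(Y_p+E)\le m_p+2\langle g,E\rangle_W+\tfrac{10}9\|E\|_W^2.
\]
Minimizing over $E$ gives $m_{p+1}\le m_p-\frac9{10}\|g\|_W^2$. The lower bound in (\ref{sandwich}) gives $m^*\ge m_p-\frac32\|g\|_W^2$. Together they prove the contraction at step $p$.

By (\ref{major}), $m_1\le F_0(\bar X)\le q+\|\bar X-A_1\|_F^2\le q+4$. Induction and Lemma~\ref{lem:loc} now keep every $Y_p$, $p\ge1$, in $\mathcal E$. Inequality (\ref{lowf}) gives $m_1-m^*\le4+24/\gamma_0$. The bound on $Y_p-\tilde X_1$ is (\ref{sandwich}) at $X=\tilde X_1$, and (\ref{reg}) gives the convergence of the second block.
\end{proof}

\begin{remark}
{\rm Accuracy $\varepsilon$ in the objective is reached after $O(1+\log(1/\varepsilon))$ steps, whatever the dimensions and the largest weight. For $r=k$ this holds whenever $\lambda\ge\lambda_c+L$. By Theorem~\ref{thm:hard}, unless ${\rm P}={\rm NP}$, no polynomial time method can replace $\lambda_c$ in this guarantee by $(1-\eta)\lambda_c$, for any fixed $\eta>0$.}
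\end{remark}

\end{document}
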